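# Projection Methods for Pseudo-monotone Variational Inequalities without Weak Continuity: A Counterexample and a Fejér Monotone Inertial Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak convergence theorems for pseudo-monotone variational inequalities in Hilbert spaces usually assume that the operator is sequentially weakly continuous. We show that this assumption cannot be dropped for the classical methods. We construct one Lipschitz pseudo-monotone operator on which the extragradient method, Tseng's method and the projection and contraction method, with or without inertial steps, have no solution among their weak cluster points. This happens from an open set of starting points, for all step-sizes that are bounded or pass the usual local Lipschitz test. We then move the inertia from the iterate to a normalized prediction direction. The resulting method uses one projection and one operator evaluation per iteration and no line search. If the operator is hemicontinuous and quasi-monotone on the whole space and a dual solution exists, the iterates are Fejér monotone with respect to the dual solutions, and the method either stops at a solution or converges weakly to one. For Lipschitz operators, an alternated variant has the same property and converges Q-linearly under strong pseudo-monotonicity.

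**Keywords:** variational inequality; pseudo-monotone operator; sequential weak continuity; Fejér monotonicity; inertial method.

**2020 MSC classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$. The problem VI$(A,C)$ asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C.\tag{1}$$

We write $S$ for its solution set and

$$M:=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}$$

for the set of dual (Minty) solutions.

The basic algorithm is the extragradient method of Korpelevich [11]: $x_1\in C$ and

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{2}$$

Many methods with a single projection have the form

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\\ x_{n+1}=w_n-\beta_nd_n.\end{cases}\tag{3}$$

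To describe them, put

$$\eta(u,d):=\frac{\max\{0,\langle u,d\rangle\}}{\|d\|^2}\quad(d\neq0),\qquad \eta(u,0):=0.$$

With $\alpha_n=0$, the choice $\beta_n=1$ is Tseng's method [19]. The choice $\beta_n=\gamma\,\eta(w_n-y_n,d_n)$, $\gamma\in(0,2)$, is He's projection and contraction method [8]. When $C=H$, both (2) and the subgradient extragradient method [4] coincide with Tseng's method.

Dong et al. [5] added inertia $0\le\alpha_n\le\alpha<1$ to He's method, at the cost of Fejér monotonicity. Shehu and Iyiola [17] restored it for the even iterates by alternating the inertia: $\alpha_n=0$ for even $n$, and $0\le\alpha_n\le\alpha<(2-\gamma)/\gamma$ for odd $n$.

With suitable parameters, these methods converge weakly when $A$ is monotone and Lipschitz and $S\ne\emptyset$. For pseudo-monotone $A$, the known proofs use an extra hypothesis to show that weak cluster points are solutions. Ceng, Teboulle and Yao [3] used a condition on the iterates. Vuong [20] assumed that $A$ is sequentially weakly continuous, as do [2, 17]. Later papers, such as [15], use the weaker condition

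$$u_n\rightharpoonup p\ \Longrightarrow\ \|Ap\|\le\liminf_{n\to\infty}\|Au_n\|.\tag{4}$$

For quasi-monotone operators, Liu and Yang [12] assume Lipschitz continuity, weak continuity and a finiteness condition on the zeros of $A$.

Weak continuity is restrictive. For instance, a superposition operator on $L^2(0,1)$ has it only if it is affine. This raises two questions, which to our knowledge have not been answered. Do the methods above really need an extra hypothesis? If they do, can another method avoid it while keeping the features sought in [17], namely one projection per iteration, inertia and Fejér monotonicity?

### 1.1 Contributions and Related Work

We answer both questions in the affirmative.

- **The hypothesis cannot be deleted** (Theorem 6.1). There is a Lipschitz pseudo-monotone operator, with $C=H$ and $S=\{0\}$, for which no weak cluster point of (3) is a solution. The result allows bounded alternated inertia or inertia bounded by a constant below one, bounded relaxation, and any step-sizes that are bounded or pass the usual local Lipschitz test. It holds on a ball of starting points that depends only on these bounds.

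- **A different use of inertia removes it** (Theorem 4.4). Suppose that $A$ is hemicontinuous and quasi-monotone on $H$ and that $M\neq\emptyset$. Then Algorithm 1 stops at a solution or converges weakly to a point of $M\subset S$, and all its iterates are Fejér monotone with respect to $M$. It needs neither (4), nor norm continuity, nor a condition on the zeros of $A$. For pseudo-monotone $A$, the condition $M\neq\emptyset$ just says that (1) is solvable.

- **The usual rates can be kept** (Theorem 5.1). For Lipschitz $A$, Algorithm 2 inserts one new step between the cycles of the method of [17]. It satisfies Theorem 4.4, has best residual $O(N^{-1/2})$, and converges Q-linearly if $A$ is strongly pseudo-monotone.

- **What survives for the classical methods** (Theorem 6.5). For a solvable Lipschitz pseudo-monotone problem, the asymptotic centre of the extragradient iterates with $\lambda<1/L$ is always a solution. The same holds for the fixed step-size method of [17] when $C=H$.

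Several ingredients of Algorithm 1 have a history. Averaging trial values to find a useful direction goes back to Wolfe [21]. Konnov's combined relaxation methods [10] use such averaging in an inner loop, followed by a projection onto a separating hyperplane, for generalized monotone problems in finite dimensions. Reusing old operator values in the prediction is due to Popov [14]. The merit function in Lemma 4.2 is Fukushima's regularized gap function [7] evaluated at an averaged direction, a device used in stochastic programming by Ruszczyński [16].

In other directions, Ye and He [22] need only continuity and $M\ne\emptyset$, but they work in finite dimensions and keep all previous cuts. The recent adaptive methods [13, 18] need only local Lipschitz continuity, but they assume monotonicity.

Section 2 collects the tools and Section 3 states the methods. Weak and linear convergence are proved in Sections 4 and 5. Section 6 contains the counterexample, and Section 7 concludes.

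## 2 Preliminaries

**Definition 2.1.** *An operator $A:H\to H$ is called*

(a) pseudo-monotone *if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$, for all $x,y\in H$;*

(b) quasi-monotone *if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$, for all $x,y\in H$;*

(c) $\delta$-strongly pseudo-monotone, *where $\delta>0$, if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\delta\|x-y\|^2$, for all $x,y\in H$;*

(d) hemicontinuous *if $t\mapsto\langle A(x+th),v\rangle$ is continuous on $\mathbb R$ for all $x,h,v\in H$.*

A sequence $\{x_n\}$ is *Fejér monotone* with respect to a set $F$ if $\|x_n-z\|$ is nonincreasing for every $z\in F$. The metric projection satisfies

$$\langle u-P_Cu,\;P_Cu-z\rangle\ge0\quad\forall u\in H,\ z\in C.\tag{5}$$

The function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex with gradient $I-P_C$; see [1].

If $A$ is hemicontinuous, then $M\subset S$: test $x\in M$ with the point $x+t(y-x)$ and let $t\downarrow0$. If $A$ is pseudo-monotone, then $S\subset M$ by definition.

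**Lemma 2.2** ([1]). *If $\{x_n\}$ is Fejér monotone with respect to a nonempty set $F$ that contains all its weak cluster points, then it converges weakly to a point of $F$.*

**Lemma 2.3.** *Let $w,y,d\in H$, $\theta>0$, $\eta=\eta(w-y,d)$ and $w^+=w-\theta\eta d$. Then, for every $z\in H$,*

$$\|w^+-z\|^2=\|w-z\|^2-\frac{2-\theta}{\theta}\|w^+-w\|^2-2\theta\eta\langle d,y-z\rangle.\tag{6}$$

*Proof.* Expand the square and use $\eta\langle d,w-y\rangle=\eta^2\|d\|^2$. □

The next lemma takes the place of weak continuity. Along a sequence that converges weakly to a point outside $M$, the values of $A$ may tend to zero, but their directions stay uniformly informative.

**Lemma 2.4.** *Let $A$ be hemicontinuous and quasi-monotone. Suppose that $u_k\rightharpoonup p$ and $\langle Az,p-z\rangle>0$. Then there is $r>0$ such that*

$$\langle Au_k,u_k-z\rangle\ge r\|Au_k\|\quad\text{for all large }k.$$

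*Proof.* For $m\ge1$, the set

$$K_m:=\{h\in H:\ |\langle Au_k,h\rangle|\le\langle Au_k,u_k-z\rangle\ \ \forall k\ge m\}$$

is closed, convex and symmetric.

Fix $h\in H$. By hemicontinuity, there is an integer $j\ge1$ such that both points $z_\pm=z\pm h/j$ satisfy $\langle Az_\pm,p-z_\pm\rangle>0$. Weak convergence gives $\langle Az_\pm,u_k-z_\pm\rangle>0$ for large $k$. Quasi-monotonicity then gives $\langle Au_k,u_k-z_\pm\rangle\ge0$. Hence $h/j\in K_m$ for some $m$.

Thus $H=\bigcup_{j,m}jK_m$, and by Baire's theorem some $K_m$ has an interior point. Being convex and symmetric, it contains a closed ball of some radius $r>0$ centred at $0$. Taking the supremum over this ball proves the claim. □

## 3 Proposed Methods

**Assumption 3.1.** In Sections 3–5 we assume the following.

(a) $A:H\to H$ is hemicontinuous and quasi-monotone.

(b) $M\ne\emptyset$.

In particular, this covers every hemicontinuous pseudo-monotone operator with $S\neq\emptyset$.

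**Algorithm 1** Projection Method with an Inertial Direction

1: Choose $\lambda>0$, $\gamma\in(0,2)$ and $x_1\in H$. Set $g_1:=0$ and $n:=1$.

2: Compute $y_n=P_C(x_n-\lambda g_n)$. If $Ay_n=0$, STOP: $y_n\in S$. Otherwise put $a_n=Ay_n/\|Ay_n\|$.

3: Compute

$$d_n=x_n-y_n-\lambda(g_n-a_n),\qquad z_n=x_n-\gamma\,\eta(x_n-y_n,d_n)\,d_n.$$

4: Set $x_{n+1}=z_n$.

5: Compute

$$\sigma_n=\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{\|x_{n+1}-x_n\|}{\lambda}}\Big\},\qquad g_{n+1}=(1-\sigma_n)g_n+\sigma_na_n.\tag{7}$$

6: Increase $n$ by one and return to Step 2.

**Remark 3.2.**

(a) Steps 2 and 3 are He's method with $Ay_n$ normalized and $Ax_n$ replaced by the momentum average $g_n$. The inertial factor $1-\sigma_n$ will be shown to tend to $1$. Inertia affects only the point at which a separating half-space is sought, so it cannot destroy Fejér monotonicity.

(b) Every $\lambda>0$ is admissible.

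(c) The averaging cannot simply be switched off. Take $C=H=\mathbb R$, $Ax=x$ and $x_1=\lambda/2$. With $\sigma_n\equiv1$, the iterate never moves.

Now let $A$ be $L$-Lipschitz and fix $\mu\in(0,1/L)$. Denote the classical projection and contraction step by

$$Q_\theta w:=w-\theta\,\eta(w-y,d)\,d,\quad\text{where } y=P_C(w-\mu Aw),\ \ d=w-y-\mu(Aw-Ay).\tag{8}$$

Alternated inertia is the same as alternated relaxation, as noted in [9]. Indeed, the iterates of [17, Algorithm 1] with step-size $\mu$ satisfy

$$w_{2n+1}=Q_{\gamma(1+\alpha_{2n+1})}x_{2n},\qquad x_{2n+2}=Q_\gamma w_{2n+1}.$$

Our second method alternates this cycle with the new step.

**Algorithm 2** Alternated Variant for Lipschitz Operators

Choose also $\mu\in(0,1/L)$ and $0\le\alpha_n\le\alpha<(2-\gamma)/\gamma$. Run Algorithm 1 with Step 4 replaced by

$$w_n=Q_{\gamma(1+\alpha_n)}z_n,\qquad x_{n+1}=Q_\gamma w_n.$$

## 4 Convergence Analysis

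In Lemmas 4.1–4.3, the sequences are generated by either algorithm, and we suppose that it does not stop. Note that $\|g_n\|\le1$ for all $n$.

**Lemma 4.1.** *The sequence $\{x_n\}$ is Fejér monotone with respect to $M$. Moreover, $z_n-x_n\to0$, and*

$$\sigma_n\to0,\qquad\sum_n\sigma_n=\infty,\qquad\|x_{n+1}-x_n\|\le\lambda\sigma_n^2\ \text{ for large }n.\tag{9}$$

*Proof.* Let $x^*\in M$ and put $\nu_n:=x_n-\lambda g_n-y_n$, so that $d_n=\nu_n+\lambda a_n$. By (5), $\langle\nu_n,y_n-x^*\rangle\ge0$. Since $y_n\in C$ and $x^*\in M$, we also have $\langle a_n,y_n-x^*\rangle\ge0$. Hence (6) gives

$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-\frac{2-\gamma}{\gamma}\|z_n-x_n\|^2.$$

In (8) we have $d=(w-\mu Aw-y)+\mu Ay$, so the same argument applies to $Q_\theta$. In Algorithm 2 the values of $\theta$ lie in the interval $[\gamma,\gamma(1+\alpha)]\subset(0,2)$.

Therefore, for both algorithms, there is $c>0$ such that

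$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-c\big(\|z_n-x_n\|^2+\|x_{n+1}-z_n\|^2\big).$$

This proves Fejér monotonicity, $z_n-x_n\to0$ and $x_{n+1}-x_n\to0$. Now (9) follows from (7). □

Consequently, the sequences $x_n$, $y_n$, $\nu_n$ and $d_n$ are bounded.

**Lemma 4.2.** *We have $r_n:=\|x_n-y_n\|\to0$.*

*Proof.* Define

$$\Phi_n:=\lambda\langle g_n,x_n-y_n\rangle-\tfrac12r_n^2=\tfrac{\lambda^2}{2}\|g_n\|^2-\tfrac12\operatorname{dist}(x_n-\lambda g_n,C)^2 .$$

The convex function $\frac12\operatorname{dist}(\cdot,C)^2$ has gradient $\nu_n$ at $x_n-\lambda g_n$. Also, $\nu_n+\lambda g_n=x_n-y_n$. Hence

$$\Phi_{n+1}\le\Phi_n+\lambda\langle x_n-y_n,g_{n+1}-g_n\rangle+\tfrac{\lambda^2}{2}\|g_{n+1}-g_n\|^2-\langle\nu_n,x_{n+1}-x_n\rangle.$$

By (7) and the definition of $d_n$,

$$\lambda(g_{n+1}-g_n)=\sigma_n\big(d_n-(x_n-y_n)\big),\qquad \|g_{n+1}-g_n\|\le2\sigma_n.$$

Furthermore,

$$\max\{0,\langle x_n-y_n,d_n\rangle\}=\gamma^{-1}\|z_n-x_n\|\,\|d_n\|\to0.$$

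Using (9), we obtain a nonnegative sequence $\varepsilon_n\to0$ with

$$\Phi_{n+1}\le\Phi_n-\sigma_n(r_n^2-\varepsilon_n).\tag{10}$$

By boundedness, (9) and the nonexpansiveness of $P_C$, there is $K>0$ such that

$$|\Phi_n|\le Kr_n,\qquad |r_{n+1}-r_n|\le K\sigma_n.\tag{11}$$

We first show that $\Phi_n\to0$. Fix $\epsilon>0$. For large $n$, (10) and (11) show that $\Phi_{n+1}\le\Phi_n+\epsilon$ and that

$$|\Phi_n|\ge\epsilon\ \Longrightarrow\ \Phi_{n+1}\le\Phi_n-\frac{\epsilon^2}{2K^2}\sigma_n .$$

If $\Phi_n\le-\epsilon$ for one such $n$, then $\Phi_n\to-\infty$ because $\sum\sigma_n=\infty$. This contradicts boundedness. For the same reason, $\Phi_n$ cannot remain at least $\epsilon$ forever. Once it is below $\epsilon$, it stays below $2\epsilon$. Hence $\Phi_n\to0$.

Suppose now that, for some $\epsilon>0$, we have $r_n\ge2\epsilon$ for infinitely many $n$. For such an $n$, let $m>n$ be the first index with $\sum_{i=n}^{m-1}\sigma_i>\epsilon/K$. By (11), $r_i\ge\epsilon$ for $n\le i<m$. If $n$ is large, (10) yields

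$$\Phi_m-\Phi_n\le-\frac{\epsilon^3}{2K}.$$

This contradicts $\Phi_n\to0$. □

**Lemma 4.3.** *Every weak cluster point of $\{x_n\}$ belongs to $M$.*

*Proof.* We first attach to each $n\ge2$ a window of earlier indices. Put

$$s_n=\sum_{i<n}\sigma_i,\qquad\kappa_n=\sup\{\sigma_i:s_i\ge s_n/2\},\qquad\ell_n=\min\{s_n/2,\ \kappa_n^{-1/2}\}.$$

By (9), $\kappa_n\to0$ and $\ell_n\to\infty$. Let $m(n)$ be the smallest index $m$ with $s_n-s_m\le\ell_n$. Then

$$s_{m(n)}\ge s_n/2,\qquad s_n-s_{m(n)}>\ell_n-1.$$

In particular, $m(n)\to\infty$. For large $n$, (9) gives

$$\sum_{i=m(n)}^{n-1}\|x_{i+1}-x_i\|\le\lambda\kappa_n\ell_n\le\lambda\kappa_n^{1/2}.$$

Together with Lemma 4.2, this shows that

$$\max_{m(n)\le i\le n}\|y_i-y_n\|\to0.\tag{12}$$

By (7), $g_n$ is a convex combination of $g_{m(n)}$ and $a_{m(n)},\dots,a_{n-1}$. The weight of $g_{m(n)}$ is

$$\prod_{i=m(n)}^{n-1}(1-\sigma_i)\le e^{1-\ell_n}\to0.\tag{13}$$

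Let $x_{n_k}\rightharpoonup p$. Then $y_{n_k}\rightharpoonup p$, so $p\in C$. Suppose that $p\notin M$, and choose $z\in C$ with $\langle Az,p-z\rangle>0$.

List the blocks $y_{m(n_k)},\dots,y_{n_k}$ one after another. By (12), the resulting sequence converges weakly to $p$. Lemma 2.4 gives $r>0$ such that, for large $k$,

$$\langle a_i,y_i-z\rangle\ge r\qquad\text{for }m(n_k)\le i\le n_k.$$

With (12) and (13), it follows that

$$\liminf_{k\to\infty}\langle g_{n_k},y_{n_k}-z\rangle\ge r.$$

On the other hand, (5) and Lemma 4.2 give

$$\lambda\langle g_n,y_n-z\rangle\le\langle x_n-y_n,y_n-z\rangle\to0.$$

This is a contradiction. □

**Theorem 4.4.** *Let Assumption 3.1 hold. The iterates $x_n$ of Algorithm 1 are Fejér monotone with respect to $M$. Either the algorithm stops at some $y_n\in S$, or $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $M\subset S$. If $A$ is also $L$-Lipschitz, the same holds for Algorithm 2.*

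*Proof.* The Fejér inequality in the proof of Lemma 4.1 holds at every completed iteration. If the algorithm does not stop, combine Lemmas 4.1–4.3 with Lemma 2.2. □

## 5 Linear Convergence

The additional step in Algorithm 2 does not spoil the usual estimates for the projection and contraction step. Put

$$a:=\tfrac12\gamma(2-\gamma)(1-\mu L).$$

**Theorem 5.1.** *Let Assumption 3.1 hold, let $A$ be $L$-Lipschitz, and suppose that Algorithm 2 completes $N$ iterations.*

*(i) For every $x^*\in M$,*

$$\min_{n\le N}\|w_n-P_C(w_n-\mu Aw_n)\|^2\le\frac{\|x_1-x^*\|^2}{aN}.$$

*(ii) If $A$ is $\delta$-strongly pseudo-monotone and $b:=\gamma\mu\delta$, then $S=\{x^*\}$ is a singleton and, for $n\le N$,*

$$\|x_{n+1}-x^*\|^2\le\Big(1-\frac{ab}{a+b}\Big)\|x_n-x^*\|^2.$$

*Proof.* Let $x^*\in M\subset S$, and let $y,d$ be given by (8) with $w=w_n$. In case (i), put $b=\delta=0$. By (5) and the assumptions on $A$,

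$$\langle d,y-x^*\rangle\ge\mu\langle Ay,y-x^*\rangle\ge\mu\delta\|y-x^*\|^2.$$

Since $\|d-(w-y)\|\le\mu L\|w-y\|$, we have

$$\langle w-y,d\rangle\ge(1-\mu L)\|w-y\|^2,\qquad\|d\|^2\le2\langle w-y,d\rangle.$$

Thus $\eta(w-y,d)\ge\frac12$ when $w\neq y$. Using (6) and $\|w_n-x^*\|\le\|x_n-x^*\|$, we get

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-a\|w-y\|^2-b\|y-x^*\|^2,$$

and the same inequality with $w_n$ in place of $x_n$. Both also hold when $w=y$, because then $d=0$ and $b\|y-x^*\|^2=0$.

Summation gives (i). For (ii), use the inequality with $w_n$, together with

$$a\|w-y\|^2+b\|y-x^*\|^2\ge\frac{ab}{a+b}\|w-x^*\|^2$$

and $\|w_n-x^*\|\le\|x_n-x^*\|$. Uniqueness of the solution is immediate from Definition 2.1(c). □

For $\gamma=1$ and $\mu=1/(2L)$, the factor in (ii) is $1-\delta/(2L+4\delta)$.

## 6 A Counterexample for the Classical Methods

In this section, $w_n,y_n,d_n$ refer to scheme (3) unless stated otherwise, and $\eta_n:=\eta(w_n-y_n,d_n)$.

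**Theorem 6.1.** *There are a separable Hilbert space $H$ and a Lipschitz pseudo-monotone operator $A:H\to H$, with $S=\{0\}$ for $C=H$, that have the following property.*

*For every $\Gamma\ge1$ and $q\in(0,1)$, there is an open ball $D\subset H$ as follows. Let $x_0,x_1\in D$, and let $\{x_n\}$ be generated by (3), with $\lambda_n>0$ and $\alpha_n,\beta_n\ge0$ chosen in any manner such that*

*(a) $\alpha_k\alpha_{k+1}\cdots\alpha_n\le\Gamma q^{\,n-k+1}$ whenever $1\le k\le n$;*

*(b) for each $n$, either $\lambda_n\le\Gamma$ or*

$$\lambda_n\langle Aw_n-Ay_n,w_n-y_n\rangle\le(1-1/\Gamma)\|w_n-y_n\|^2;$$

*(c) $\beta_n\le\Gamma\max\{1,\eta_n\}$ for each $n$.*

*Then $\{x_n\}$ is bounded and none of its weak cluster points is a solution. If also $\inf_n\beta_n\lambda_n>0$, then $\|Ax_n\|\to0$ and the weak cluster points form a circle.*

For suitable $\Gamma$ and $q$, condition (a) covers bounded alternated inertia and any inertia $\alpha_n\le\alpha<1$. The second alternative in (b) follows from the test $\lambda_n\|Aw_n-Ay_n\|\le(1-1/\Gamma)\|w_n-y_n\|$, so it allows unbounded step-sizes.

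The operator will be a positive scalar multiple of a skew linear operator, similar in form to [17, Example 6.1]. Its flow rotates one component and sends the other weakly to zero. Because this orbit has no cluster points in norm, a positive Lipschitz factor can tend to zero along it. The methods then take steps so short that they follow the orbit instead of spiralling inwards.

### 6.1 The operator

Let $H=\mathbb C\times L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. Define

$$B(v,u):=-\big(iv,\ 24\,is\,u(s)\big).$$

Then $B$ is skew-adjoint and injective, and $\|B\|=24$. It generates the isometries

$$U_t:=e^{-tB},\qquad U_t(v,u)=\big(e^{it}v,\ e^{24ist}u(s)\big).$$

Put $\xi(t):=U_t(1,1)$. We say that $w=(v,u)$ is *near* $\xi(t)$ if $\|w-\xi(t)\|\le\frac1{10}$. In that case $|v|\ge\frac9{10}$, and $\vartheta(w,t):=\operatorname{Arg}(ve^{-it})$ satisfies $|\vartheta(w,t)|<\frac19$.

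Let $\mathcal E\subset H\times\mathbb R$ consist of all pairs

$$\big((I-\rho B)w,\ \ t+\vartheta(w,t)+\arctan\rho\big),\qquad t\ge0,\quad\rho\ge0,\quad w\text{ near }\xi(t).$$

If $(z,T)\in\mathcal E$, the first component of $z$ has argument $T$ modulo $2\pi$ and modulus at least $\frac9{10}$.

**Lemma 6.2.** *If $(z,T),(z',T')\in\mathcal E$, then $\min\{1,|T-T'|\}\le2\|z-z'\|$.*

*Proof.* If $|T-T'|\le\pi$, the first components are at distance at least

$$\tfrac9{10}\cdot2\sin\big(|T-T'|/2\big)\ge\tfrac12|T-T'|.$$

Suppose that $|T-T'|>\pi$, and let $(t,\rho,w)$ and $(t',\rho',w')$ produce the two pairs. Then $|t-t'|>\frac\pi2-\frac29>1$. The second components of $z$ and $z'$ are $p_1u$ and $p_2u'$, where

$$p_1(s)=1+24i\rho s,\qquad p_2(s)=1+24i\rho's.$$

These functions satisfy

$$\|dp_j/ds\|_\infty\le\|p_j\|_\infty\le\sqrt3\,\|p_j\|_2,\qquad \|p_j\|_2\ge1.$$

Integration by parts gives

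$$\Big|\int_0^1p_1\overline{p_2}\,e^{24is(t-t')}\,ds\Big|\le\frac{4\|p_1\|_\infty\|p_2\|_\infty}{24|t-t'|}\le\frac12\|p_1\|_2\|p_2\|_2.$$

Consequently,

$$\|p_1e^{24ist}-p_2e^{24ist'}\|_2\ge\tfrac12\big(\|p_1\|_2+\|p_2\|_2\big).$$

Since $u$ and $u'$ are within $\frac1{10}$ of the two exponentials,

$$\|z-z'\|\ge\Big(\frac12-\frac{\sqrt3}{10}\Big)\big(\|p_1\|_2+\|p_2\|_2\big)>\frac12.\qquad\square$$

Let $f(T):=\exp(-e^T)$ and define

$$\varphi(x):=\min\Big\{1,\ \inf_{(z,T)\in\mathcal E}\big(f(T)+2\|x-z\|\big)\Big\},$$

$$\psi(x):=\frac{\varphi(x)}{\max\{1,\|x\|\}},\qquad Ax:=\psi(x)Bx.$$

**Lemma 6.3.** *The function $\varphi$ is positive and $2$-Lipschitz, and $\varphi(z)=f(T)$ for $(z,T)\in\mathcal E$. The operator $A$ is pseudo-monotone and $72$-Lipschitz, and its only zero is $0$.*

*Proof.* The Lipschitz bound for $\varphi$ is clear. Since $|f(T)-f(T')|\le\min\{1,|T-T'|\}$, Lemma 6.2 gives $\varphi(z)=f(T)$ on $\mathcal E$.

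If $\varphi(x)=0$, there are $(z_k,T_k)\in\mathcal E$ with $z_k\to x$ and $T_k\to\infty$. By Lemma 6.2, such a sequence $\{z_k\}$ is not Cauchy. Hence $\varphi>0$.

A pointwise positive multiple of a monotone operator is pseudo-monotone, and it has the same zeros. Finally, $Ax=\varphi(x)BP(x)$, where $P$ is the projection onto the closed unit ball. So $A$ is Lipschitz with constant $(2+1)\cdot24=72$. □

### 6.2 Proof of Theorem 6.1

Since $C=H$, we have $d_n=\lambda_nAy_n$. Scheme (3) becomes

$$y_n=(I-\rho_nB)w_n,\qquad x_{n+1}=w_n-\tau_nBy_n,$$

where $\rho_n=\lambda_n\psi(w_n)$ and $\tau_n=\beta_n\lambda_n\psi(y_n)$. Skewness of $B$ gives

$$\|y_n\|\ge\|w_n\|,\qquad\langle By_n,Bw_n\rangle=\|Bw_n\|^2\le\|By_n\|^2.\tag{14}$$

Below, $K$ denotes constants that depend only on $\Gamma$ and $q$.

**Step 1: the steps are short.** Suppose that $w_n$ is near $\xi(t)$ with $t\ge\log(2\Gamma)$. We claim that

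$$\rho_n\le1,\qquad\tau_n+\|y_n-w_n\|\le Ke^{-t}.\tag{15}$$

Put $T=t+\vartheta(w_n,t)$. By Lemma 6.3,

$$\varphi(w_n)=f(T),\qquad\varphi(y_n)=f(T+\arctan\rho_n).$$

In particular, $\psi(y_n)\le\psi(w_n)$.

If $\lambda_n\le\Gamma$, then $\rho_n\le\Gamma f(T)\le\Gamma e^{-T}$. Otherwise, (b) says that $\langle Ay_n,Aw_n\rangle\ge\|Aw_n\|^2/\Gamma$. By (14), this implies $\varphi(y_n)\ge\varphi(w_n)/\Gamma$, that is,

$$e^T\big(e^{\arctan\rho_n}-1\big)\le\log\Gamma.$$

In both cases $\arctan\rho_n\le\Gamma e^{-T}<\pi/4$, and therefore $\rho_n\le2\Gamma e^{-t}\le1$.

Next, $\lambda_n\psi(y_n)\le\rho_n$, and (14) gives

$$\eta_n\lambda_n\psi(y_n)=\rho_n\frac{\|Bw_n\|^2}{\|By_n\|^2}\le\rho_n.\tag{16}$$

So (c) implies $\tau_n\le\Gamma\rho_n$. Also $\|y_n-w_n\|\le48\rho_n$. This proves (15).

**Step 2: the iterates follow the orbit.** Let $\epsilon>0$ be small and put $t_1:=2\log(1/\epsilon)$. Let $D$ be the open ball of radius $\epsilon$ about $\xi(t_1)$. Define

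$$h_0:=0,\qquad h_k:=\alpha_kh_{k-1}+\tau_k,\qquad t_{k+1}:=t_k+h_k\quad(k\ge1).$$

We prove by induction that $x_k$ and $w_k$ are near $\xi(t_k)$. For small $\epsilon$, this holds for $k=1$. Assume it for all $k\le n$. The sums below are taken up to $n$.

We use the following consequence of (a). If nonnegative sequences satisfy $X_k\le\alpha_kX_{k-1}+Y_k$, then

$$\|X\|_{\ell^j}\le\frac{\Gamma}{1-q}\big(X_0+\|Y\|_{\ell^j}\big),\qquad j=1,2.\tag{17}$$

This follows by unrolling the recursion and applying Young's convolution inequality.

For small $\epsilon$, (15) gives $\tau_k\le1$ and $\|y_k\|\le3$. Since $t_{k+1}\ge t_k+\tau_k$,

$$\sum_k\tau_ke^{-t_k}\le e\int_{t_1}^\infty e^{-t}\,dt=e\,\epsilon^2.$$

Using (15) again, we obtain

$$\sum_k\tau_k^2+\sum_k\tau_k\|y_k-w_k\|\le K\epsilon^2.\tag{18}$$

The increments $\Delta_k:=x_{k+1}-x_k$ satisfy $\|\Delta_0\|\le2\epsilon$ and $\Delta_k=\alpha_k\Delta_{k-1}-\tau_kBy_k$. Hence (17) and (18) give

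$$\sum_kh_k^2+\sum_k\|\Delta_k\|^2\le K\epsilon^2.\tag{19}$$

Put $E_k:=\Delta_k+h_kBx_k$. Then $E_0=\Delta_0$, and direct substitution shows that

$$E_k=\alpha_kE_{k-1}+\alpha_k(h_{k-1}-\tau_k)B\Delta_{k-1}+\tau_kB(w_k-y_k).$$

By (17)–(19) and the Cauchy–Schwarz inequality, $\sum_k\|E_k\|\le K\epsilon$. Taylor's formula gives

$$\|x_{k+1}-U_{h_k}x_k\|\le\|E_k\|+\tfrac12h_k^2\|B^2x_k\|.$$

Since each $U_t$ is an isometry,

$$\sum_k\|U_{-t_{k+1}}x_{k+1}-U_{-t_k}x_k\|\le K\epsilon.\tag{20}$$

Therefore $\|x_{n+1}-\xi(t_{n+1})\|\le K\epsilon$. By (19), we also have $\|w_{n+1}-x_{n+1}\|\le K\epsilon$. The constants do not depend on $n$ or $\epsilon$, so fixing $\epsilon$ small enough closes the induction.

**Step 3: the cluster points.** The sequence $\{x_n\}$ is bounded, and its first component always has modulus at least $\frac9{10}$. Hence $0$ is not a weak cluster point.

By (20), there is $(v_\infty,u_\infty)\in H$ with $|v_\infty|\ge\frac9{10}$ and

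$$\|x_n-U_{t_n}(v_\infty,u_\infty)\|\to0.$$

Assume that $\inf_n\beta_n\lambda_n>0$. If $\{t_n\}$ were bounded, then $x_n$ and $w_n$ would converge in norm. Since $\rho_n\le1$, the sequence $\{y_n\}$ would be relatively compact. Then $\inf_n\psi(y_n)>0$, so $\inf_n\tau_n>0$, contradicting the boundedness of $\{t_n\}$.

Thus $t_n\to\infty$, and $\|Ax_n\|\le24f(t_n-\frac19)\to0$. The second component of $x_n$ tends weakly to zero by the Riemann–Lebesgue lemma. Finally, $t_{n+1}-t_n=h_n\to0$, so every point of the unit circle is a cluster point of $e^{it_n}$. The set of weak cluster points is therefore

$$\{(v,0):|v|=|v_\infty|\}.\qquad\square$$

**Corollary 6.4.** *The weak convergence theorems for the extragradient method [20] and for the alternated inertial methods [17, Theorems 4.4 and 4.6] are false if sequential weak continuity is omitted.*

*Proof.* These methods satisfy (a)–(c) for suitable $\Gamma$ and $q$, and their step-sizes are bounded away from zero. By (16), the inequality $\psi(y_n)\le\psi(w_n)$ and $\rho_n\le1$, we have

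$$\eta_n\ge\frac{\|Bw_n\|^2}{\|By_n\|^2}\ge\frac1{1+24^2}.$$

So $\eta_n$ is the coefficient used in [17], and $\inf_n\beta_n\lambda_n>0$. The stopping tests are never met, because $w_n\ne0$ and $y_n\neq0$. □

### 6.3 What remains true

In the counterexample, the iterates circle around the solution. This reflects a general fact. The *asymptotic centre* [6] of a bounded sequence $\{x_n\}$ is the unique minimizer over $C$ of

$$R(z):=\limsup_{n\to\infty}\|x_n-z\|^2.$$

**Theorem 6.5.** *Let $H$ be any real Hilbert space, let $A$ be pseudo-monotone and $L$-Lipschitz on $H$, and let $S\ne\emptyset$ and $0<\lambda<1/L$. Let $\{x_n\}$ be an infinite sequence generated either by (2), or by [17, Algorithm 1] with $C=H$. Then its asymptotic centre belongs to $S$. In particular, if $\{x_n\}$ converges weakly, its limit is a solution.*

*Proof.* Put $u_n=x_n$ in the first case and $u_n=w_n$ in the second. There are $c_0>0$ and $\tau_n\ge0$ such that, for every $z\in C$,

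$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2\tau_n\langle Ay_n,y_n-z\rangle-c_0\|u_n-y_n\|^2,\tag{21}$$

and

$$\|u_{n+1}-u_n\|\le\min\{\tau_n\|Ay_n\|,\ 2\|u_n-y_n\|\}.\tag{22}$$

For (2), these are the standard extragradient estimates, with $\tau_n=\lambda$ and $c_0=1-\lambda^2L^2$. In the second case, $u_{n+1}=Q_{\gamma(1+\alpha_{n+1})}u_n$ with $\mu=\lambda$, and they follow from (6) as in the proof of Theorem 5.1.

Taking $z\in S=M$ shows that $\{u_n\}$ is bounded and that $u_n-y_n\to0$ and $u_{n+1}-u_n\to0$. Also $u_n-x_n\to0$, since in the second case $x_{n+1}$ lies between $u_n$ and $u_{n+1}$.

Let $c$ be the asymptotic centre, and suppose that $c\notin S$. By the contraction principle, there is $z\in C$ with $z=P_C(c-\lambda Az)$. Then $h:=c-z\neq0$, and (5) gives

$$\lambda\langle Az,y-z\rangle\ge\langle h,y-z\rangle\quad\forall y\in C.$$

Let $J:=\{n:\langle h,y_n-z\rangle\le\|h\|^2/4\}$. For $n\notin J$, we have $\lambda\langle Az,y_n-z\rangle>\|h\|^2/4$. Since $A$ is continuous and $\{y_n\}$ is bounded, there is $r>0$ such that $\langle Az',y_n-z'\rangle>0$ whenever $n\notin J$ and $\|z'-z\|\le r$. Pseudo-monotonicity then gives $\langle Ay_n,y_n-z\rangle\ge r\|Ay_n\|$. By (21) and (22),

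$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2r\|u_{n+1}-u_n\|\qquad(n\notin J).\tag{23}$$

If $J$ is finite, (23) shows that $u_n$ converges in norm to some $u$. By continuity, $u=P_C(u-\lambda Au)$, so $u\in S=M$. But $\langle Az,u-z\rangle>0$, a contradiction.

If $J$ is infinite, (23) and $u_{n+1}-u_n\to0$ give

$$\begin{aligned}R(z)&=\limsup_{n\in J}\|u_n-z\|^2\\&=\limsup_{n\in J}\big(\|u_n-c\|^2+2\langle h,u_n-z\rangle-\|h\|^2\big)\\&\le R(c)-\tfrac12\|h\|^2.\end{aligned}$$

This contradicts the minimality of $c$. Hence $c\in S$.

Finally, if $x_n\rightharpoonup p$, then $p\in C$ and $R(z)=R(p)+\|z-p\|^2$ for all $z$. So $c=p$. □

## 7 Final Remarks

Lipschitz continuity and pseudo-monotonicity do not suffice for weak convergence of the classical projection methods, and alternated inertia does not change this. A normalized inertial prediction direction does give weak convergence, with every iterate Fejér monotone, for hemicontinuous quasi-monotone operators that have a dual solution.

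Three questions remain open here. First, Lemma 2.4 uses quasi-monotonicity at points outside $C$, so Theorem 4.4 does not cover operators that are pseudo-monotone only on $C$. Second, we prove no rate for Algorithm 1 alone, and we have not tested it numerically. Third, Theorem 6.1 does not exclude a method without memory whose step-sizes violate condition (b).
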